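# A SHORT PROOF OF THE CONSISTENCY OF CROSS-VALIDATION IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Wong (1983) proved that the average squared error of the cross-validated kernel regression estimate tends to zero almost surely. This paper gives a short proof for equally spaced design, a continuous regression function, and centered i.i.d. errors with finite fourth moment. The kernel is nonnegative, compactly supported, of bounded variation and bounded away from zero near the origin. Probability enters only through a bound on the largest error and the strong law for sample autocovariances at fixed lags. The rest of the argument is deterministic.

*Key words and phrases.* Cross-validation, kernel regression, strong consistency, van der Corput's method.

## 1. Introduction.

The choice of an estimator by cross-validation goes back to Stone (1974) and Geisser (1975), and in spline smoothing to Wahba and Wold (1975). For the kernel estimate of Nadaraya (1964) and Watson (1964), Wong (1983) showed that this choice is strongly consistent, with no prior restriction on the bandwidth. Li (1984, 1985) obtained consistency results for nearest neighbor estimates and for generalized cross-validation. Rice (1984) and Härdle and Marron (1985) studied the finer property of asymptotic optimality, for bandwidths in a prescribed range. Benhenni, Girard and Louhichi (2021) did so for related criteria with martingale difference errors having moments of order above 16. We know of no later simplification of Wong's proof, and the purpose of this paper is to give one.

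The observations are

$$Y_i=\theta(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and the estimate with kernel $K$ and bandwidth $\lambda>0$ is

$$\hat\theta(t)=G(t)^{-1}\sum_{j=1}^n K[(t_j-t)/\lambda]\,Y_j,\qquad G(t)=\sum_{j=1}^n K[(t_j-t)/\lambda]. \tag{2}$$

Deleting the term $j=i$ from both sums gives $\hat\theta_{-i}(t)$. Call $\lambda$ *admissible* if every $\hat\theta_{-i}(t_i)$ has a positive denominator. For such $\lambda$, put

$$\mathrm{CV}(\lambda)=n^{-1}\sum_{i=1}^n[Y_i-\hat\theta_{-i}(t_i)]^2,\qquad \mathrm{ERR}(\lambda)=n^{-1}\sum_{i=1}^n[\hat\theta(t_i)-\theta(t_i)]^2. \tag{3}$$

Let $\lambda_n^*$ minimize CV over all admissible bandwidths. Since the minimum need not be attained, we allow any admissible choice with $\mathrm{CV}(\lambda_n^*)\le\inf_\lambda \mathrm{CV}(\lambda)+o(1)$ a.s.

Wong's proof has three parts:

1. A variance calculation for a quadratic form produces a good deterministic bandwidth sequence.
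2. A cross term is shown to vanish uniformly over all bandwidths, by checking six conditions on three ranges of $\lambda$.
3. An evaluation of CV for bounded $n\lambda$ shows that $n\lambda_n^*\to\infty$.

We keep the third part. Our Lemma 2 is a version of that calculation, and the identity behind (4) below is also used by Wong. The first part is unnecessary, because the same calculation shows that a large *fixed* value of $n\lambda$ is already a good enough competitor. The second part is replaced by the observation that, once $n\lambda\to\infty$, the estimate varies slowly from one design point to the next. White noise is asymptotically orthogonal to every slowly varying vector of bounded norm, even one that depends on the noise. This last fact comes from the classical device of averaging over shifts, due to van der Corput (1931); see Bergelson (1987) for its Hilbert space form. As a result, no bias–variance decomposition, discretization of the bandwidth or equicontinuity argument is needed.

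## 2. Statement of results.

We work under the following conditions.

(A1): $t_i=i/n$.

(A2): $K\ge0$ vanishes outside $[-1,1]$, has total variation $V<\infty$ on the line, and satisfies $K\ge c$ on $[-c,c]$ for some $c>0$.

(A3): For each $n$ the errors $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d., from a fixed law with mean $0$, variance $\sigma^2\ge0$ and finite fourth moment. They may be redrawn as $n$ changes, with any dependence between different sample sizes.

(A4): $\theta$ is continuous on $[0,1]$.

These conditions include Wong's. His kernels are unimodal, and are positive and Lipschitz on their support, so they satisfy (A2). His $\theta$ is Hölder continuous (see Remark 2 concerning exponent zero).

Regard $Y$, $\varepsilon$, $\theta=(\theta(t_i))$ and $\hat\theta=(\hat\theta(t_i))$ as vectors indexed by the integers and equal to zero outside $\{1,\dots,n\}$. Write

$$\langle x,y\rangle=n^{-1}\sum_{i\in\mathbb Z}x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad (Sx)_i=x_{i+1}.$$

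The shift $S$ preserves the inner product. By (2), $Y_i-\hat\theta_i=[1-K(0)/G(t_i)]\,[Y_i-\hat\theta_{-i}(t_i)]$, and the first factor lies in $[0,1]$. Hence

$$\|Y-\hat\theta\|^2\le \mathrm{CV}(\lambda). \tag{4}$$

The first lemma contains all the probability that we use.

LEMMA 1. *Under* (A3), *with probability one,*

$$\max_i|\varepsilon_i|=o(\sqrt n),\qquad \langle S^a\varepsilon,S^{a'}\varepsilon\rangle\to\sigma^2\,1\{a=a'\}\quad\text{for all integers }a,a'. \tag{5}$$

The other two lemmas assume (A1), (A2) and (A4), and hold for any fixed realization satisfying (5). They treat short and long windows respectively. Define

$$Q(b)=\sum_{a\ne0}K(a/b)^2\Big/\Big[\sum_{a\ne0}K(a/b)\Big]^2 .$$

LEMMA 2. *For each positive integer $M$, uniformly over admissible $\lambda\le M/n$,*

$$\mathrm{CV}(\lambda)=\sigma^2[1+Q(n\lambda)]+o(1).$$

LEMMA 3. *If $\lambda_n$ is admissible, $n\lambda_n\to\infty$ and $\mathrm{CV}(\lambda_n)$ is bounded, then the estimate with bandwidth $\lambda_n$ satisfies $\langle\varepsilon,\hat\theta-\theta\rangle\to0$.*

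Because Lemma 3 is deterministic, it applies directly to bandwidths chosen from the data.

THEOREM. *Under* (A1)–(A4), $\mathrm{ERR}(\lambda_n^*)\to0$ *a.s.*

PROOF. Fix a realization satisfying (5) and the defining property of $\lambda_n^*$. For an integer $M\ge1/c$ and $n\ge2$, the bandwidth $M/n$ is admissible. Since $K\le V$, we have $Q(M)\le V/(2c\lfloor cM\rfloor)$. Lemma 2 gives $\limsup \mathrm{CV}(\lambda_n^*)\le\sigma^2[1+Q(M)]$, and letting $M\to\infty$ yields

$$\limsup \mathrm{CV}(\lambda_n^*)\le\sigma^2. \tag{6}$$

If $\sigma=0$ we are done, since $\|\hat\theta-\theta\|\le\|Y-\hat\theta\|+\|\varepsilon\|\to0$ by (4), (5) and (6).

Let $\sigma>0$. When $b\le M$, the sums defining $Q(b)$ have at most $2M$ nonzero terms, so $Q(b)\ge1/(2M)$ by the Cauchy–Schwarz inequality. If $n\lambda_n^*\le M$ infinitely often, Lemma 2 would therefore contradict (6). Thus $n\lambda_n^*\to\infty$, and Lemma 3 applies. Expanding $Y-\hat\theta=\varepsilon-(\hat\theta-\theta)$ and using (4) and (5),

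$$\mathrm{ERR}(\lambda_n^*)=\|Y-\hat\theta\|^2-\|\varepsilon\|^2+2\langle\varepsilon,\hat\theta-\theta\rangle\le \mathrm{CV}(\lambda_n^*)-\sigma^2+o(1).$$

The theorem now follows from (6). ∎

Condition (A3) was used only through (5). This gives an extension at no extra cost.

COROLLARY. *Assume* (A1), (A2) *and* (A4). *Suppose that for every $n$ the errors are the first $n$ terms of one stationary ergodic sequence of uncorrelated variables, with mean zero and finite variance. Then* $\mathrm{ERR}(\lambda_n^*)\to0$ *a.s.*

PROOF. Birkhoff's ergodic theorem gives the second part of (5). Convergence of $n^{-1}\sum_{i\le n}\varepsilon_i^2$ implies $\varepsilon_n^2/n\to0$, which gives the first part. ∎

## 3. Proof of the lemmas.

PROOF OF LEMMA 1. For every $\delta>0$,

$$\sum_nP(\max_i\varepsilon_i^2>\delta n)\le\sum_n nP(\varepsilon_1^2>\delta n)\le\delta^{-2}E\varepsilon_1^4<\infty,$$

so the first assertion follows from the Borel–Cantelli lemma.

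For the second we use the strong law in the form given by Hsu and Robbins (1947); see also Remark 1. It states that if $X_1,X_2,\dots$ are i.i.d. with mean $\mu$ and finite variance, then $\sum_NP(|N^{-1}\sum_{i\le N}X_i-\mu|>\delta)<\infty$ for every $\delta>0$.

With $d=|a-a'|$, the inner product in (5) equals $n^{-1}\sum_{i=1}^{n-d}\varepsilon_i\varepsilon_{i+d}$. Split this sum according to the residue of $i$ modulo $d+1$. Within a class the products are i.i.d., with mean $\sigma^2 1\{d=0\}$ and finite variance. A class has $N\sim n/(d+1)$ terms, and each $N\ge1$ occurs for at most $d+1$ values of $n$. By the Hsu–Robbins theorem and the Borel–Cantelli lemma, each class average tends a.s. to $\sigma^2 1\{d=0\}$. Adding the classes completes the proof. ∎

In the next two proofs, $b=n\lambda$, $k_a=K(a/b)$, and $\omega$ is the modulus of continuity of $\theta$. We also put $B_n=\max_i|\varepsilon_i|+\sup|\theta|$, which is $o(\sqrt n)$ by (5). Each $Y_i$, and therefore each weighted average of the $Y_i$, is at most $B_n$ in absolute value.

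PROOF OF LEMMA 2. For $0<|a|\le M$ let $w_a=k_a/\sum_{l\ne0}k_l$. These weights are nonnegative and sum to one. Let $r$ be the vector with $r_i=Y_i-\hat\theta_{-i}(t_i)$ for $1\le i\le n$ and $r_i=0$ otherwise, so that $\mathrm{CV}(\lambda)=\|r\|^2$. We compare it with

$$u=\varepsilon-\sum_{0<|a|\le M}w_aS^a\varepsilon .$$

Expanding $\|u\|^2$ produces $(2M+1)^2$ of the inner products in (5), with coefficients bounded by one. Hence, uniformly in $\lambda$,

$$\|u\|^2=\sigma^2\Big(1+\sum_a w_a^2\Big)+o(1)=\sigma^2[1+Q(b)]+o(1).$$

For $M<i\le n-M$ we have $r_i-u_i=\theta_i-\sum_a w_a\theta_{i+a}$, so $|r_i-u_i|\le\omega(M/n)$. At most $4M$ other coordinates of $r-u$ are nonzero, and each is bounded by $4B_n$. Therefore

$$\|r-u\|^2\le\omega(M/n)^2+64MB_n^2/n\to0 .$$

This bound does not involve $\lambda$, and the lemma follows. ∎

PROOF OF LEMMA 3. Put $f=\hat\theta-\theta$. By (4) and (5), the norms of $\varepsilon$, $Y$, $\hat\theta$ and $f$ are all bounded by some constant $C$.

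We first show that $f$ varies slowly. For each $i$, at least $\min(n,cb)$ indices $j\in\{1,\dots,n\}$ satisfy $|j-i|\le cb$. Hence $G(t_i)\ge g_n$, where $g_n=c\min(n,cb)\to\infty$. Since $\sum_{j=1}^n k_{j-i}(Y_j-\hat\theta_i)=0$, we have for $1\le i<n$

$$G(t_{i+1})(\hat\theta_{i+1}-\hat\theta_i)=\sum_{j=1}^n(k_{j-i-1}-k_{j-i})(Y_j-\hat\theta_i).$$

The numbers $v_a=|k_{a-1}-k_a|$ have sum at most $V$, and so

$$|f_{i+1}-f_i|\le g_n^{-1}\Big[\sum_a v_a|Y_{i+a}|+V|\hat\theta_i|\Big]+\omega(1/n),\qquad 1\le i<n .$$

The only other coordinates of $Sf-f$ that can be nonzero are $f_1$ and $-f_n$, each bounded by $2B_n$. The triangle inequality for $\|\cdot\|$ now gives

$$\|Sf-f\|\le 2VC/g_n+\omega(1/n)+3B_n/\sqrt n\to0. \tag{7}$$

Next we average over shifts. For each fixed $a\ge1$, (7) implies

$$|\langle S^a\varepsilon,f\rangle-\langle\varepsilon,f\rangle|=|\langle\varepsilon,S^{-a}f-f\rangle|\le Ca\|Sf-f\|\to0 .$$

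Thus, for each fixed $m$,

$$|\langle\varepsilon,f\rangle|=\Big|\Big\langle m^{-1}\sum_{a=1}^mS^a\varepsilon,\;f\Big\rangle\Big|+o(1)\le C\,\Big\|m^{-1}\sum_{a=1}^mS^a\varepsilon\Big\|+o(1).$$

By (5), the right side tends to $C\sigma/\sqrt m$. Since $m$ is arbitrary, $\langle\varepsilon,f\rangle\to0$. ∎

REMARK 1. The Hsu–Robbins theorem is needed only because the errors may be redrawn with $n$. For completeness we recall its standard proof. Replace $X_i$ by $X_i1\{|X_i|\le N\}$ for $i\le N$. This changes the average with probability at most $NP(|X_1|>N)$, which is summable, and the truncated mean tends to $\mu$. The fourth central moment of the truncated average is at most

$$16N^{-3}E(X_1^4;|X_1|\le N)+3N^{-2}(EX_1^2)^2.$$

This is summable because $\sum_{N\ge|x|}N^{-3}=O(x^{-2})$. Markov's inequality finishes the proof.

REMARK 2. Wong allows Hölder exponents in $[0,1]$, and his proofs use the continuity of $\theta$. Exponent zero must be understood to include continuity, since boundedness alone does not suffice. To see this, take $\sigma=0$ and the uniform kernel. Set $\theta(i/p)=(-1)^i$ for primes $p$ and $0<i<p$, and $\theta=0$ elsewhere. For prime $n$ and any admissible $\lambda$ we have $|\hat\theta_i|\le1/2$ for all $i$, so $\mathrm{ERR}(\lambda)\ge(n-1)/(4n)$.
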